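# Sparse Identification by Shallow Logic: A Sharp Barrier for Random Pooling and a Depth-Three Decoder with the Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pooled screening identifies $k=n^{\theta}$ infected individuals among $n$ from few tests. The recent Logic Screening method (LoSc) decodes these tests by simple logic that can be built in hardware. In this article, we determine how many tests logic of constant depth needs. On each of the three random pooling designs of LoSc, and for every $\theta\in(0,1)$, there is a sharp threshold at $k\ln(n/k)/\ln^2 2$ tests. Above it, one layer of AND gates shortlists almost all positives. Below it, no circuit of polynomial size and depth $o(\ln n/\ln\ln n)$ shortlists even a constant fraction of them. This bound is unconditional, and the circuit may depend arbitrarily on the pooling matrix. We then show that a different pooling design removes the barrier. With a two-level design, a polynomial-size circuit of depth three identifies all positives from the information-theoretically optimal number of tests.

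**Index Terms**—Large-scale screening, group testing, constant-depth circuits, statistical-computational gap, sparse identification

## I. Introduction

When an outbreak begins, infections are rare and assays are scarce. Testing pools of samples, as proposed by Dorfman [2], reduces the number of assays to order $k\ln n$. The outcomes must then be decoded, and an automated screening system benefits from a decoder that is simple and parallel. How many additional tests such simplicity costs is therefore a basic question.

The best-known simple decoders are logical formulas. COMP [3] discards each sample that occurs in a negative pool. DD [4] confirms a remaining sample if it is the only explanation of some positive pool. Their performance on random designs is well understood [5], as is that of separate decoding of samples [6]. Li, Chai and Lai [1] recently proposed LoSc, which ranks the survivors of COMP and selects the top $k$ or $2k$. They gave a hardware implementation and analyzed unconstrained, dilution-constrained and sample-constrained random designs. None of these methods is known to succeed with asymptotically fewer than $k\ln(n/k)/\ln^2 2$ tests.

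Exhaustive search does better. It finds almost all positives at the counting bound $k\ln(n/k)/\ln 2$ [7], about $31\%$ fewer tests. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick determined the optimal number of tests for exact identification [8], [9]. They attained it in polynomial time with a spatially coupled design [9], whose decoder runs through a growing number of sequential stages.

Whether the gap on random designs is unavoidable has been studied in restricted models. Low-degree polynomials fail at a related detection problem, which gives evidence of a gap for small $\theta$ [10], and certain Markov chains fail at recovery [11]. Gamarnik, Mossel and Zadik [12] derived circuit lower bounds for estimation problems from the sharpness of their statistical thresholds. To our knowledge, earlier work neither locates the threshold of constant-depth decoding on a random pooling design nor attains the optimal number of tests in constant depth on any design.

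In this work, we do both. Theorems 1 and 2 show that the Top-2k strategy of LoSc is asymptotically optimal on its three designs among all constant-depth circuits of polynomial size. Theorem 3 shows that a two-level design reaches the optimal number of tests in depth three.

The lower bound builds on the theorem that bounded independence fools shallow circuits [13], [14], in the small-error form of Harsha and Srinivasan [15]. That theorem controls only the mean of an approximating polynomial, so the low-overlap second-moment method of [10] does not apply directly. Our main new step, Lemma 3, replaces the second moment by a moment of order $n^{\Omega(1)}$. The upper bound combines code concatenation, used in group testing since [16] (see also [17], [18]), with the idea of counting unexplained positive pools from [9].

Section II states the problem. Section III presents the designs, the decoder and the theorems. Section IV derives the resulting thresholds, and Section V concludes. The proofs are in the appendices.

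## II. Problem Statement

Fix $\theta\in(0,1)$ and let $k=\lceil n^\theta\rceil$. The set $S$ of positives is a uniformly random $k$-subset of $[n]$, independent of the pooling matrix $\Phi\in\{0,1\}^{m\times n}$. We identify binary vectors with their supports, so that the column $\Phi_j\subseteq[m]$ is the set of pools containing sample $j$. As in the proofs of [1], a pool is positive exactly when it contains a positive sample. The outcome vector is
$$y=y_\Phi(S)=\bigcup_{j\in S}\Phi_j .$$

A *logic decoder* $F$ is a circuit of AND and OR gates of unbounded fan-in. Its inputs are constants and the literals $y_a,\neg y_a$. Its $n$ outputs indicate a set $F(y)\subseteq[n]$. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path. The matrix is hard-wired, so the circuit may be the result of unlimited computation on $\Phi$.

We consider two tasks. *Screening* asks for a list of at most $2k$ samples containing all but $o(k)$ positives. *Exact identification* asks for $S$ itself. Each must succeed with probability $1-o(1)$, abbreviated w.h.p. The relevant numbers of tests are
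$$m_{\rm cnt}=\frac{k\ln(n/k)}{\ln 2},\qquad m_{\rm LoSc}=\frac{k\ln(n/k)}{\ln^2 2},\qquad m_{\rm inf}=\max\Big\{m_{\rm cnt},\frac{k\ln k}{\ln^2 2}\Big\}.$$

With any design and any decoder, exact identification needs $(1-o(1))m_{\rm inf}$ tests [9]. Screening needs $(1-o(1))m_{\rm cnt}$ tests, because each of the $2^m$ possible lists serves only $n^{o(k)}$ sets $S$.

## III. Logic Decoding: Limits and an Optimal Method

### A. Pooling Design

We describe the three designs of [1] through a constant *load* $\nu>0$, which is asymptotically the mean number of positives per pool.

*a) Unconstrained Pooling Design:* The entries of $\Phi$ are independent and equal 1 with probability $p=\nu/k$.

*b) Dilution-Constrained Pooling Design:* The pools are independent uniformly random sets of $P_r=\lceil \nu n/k\rceil$ samples.

*c) Sample-Constrained Pooling Design:* Each sample independently draws $P_c=\lceil \nu m/k\rceil$ pools, uniformly and with replacement.

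Our fourth design consists of many copies of one fixed small design.

*d) Two-Level Pooling Design:* Fix a small constant $\kappa>0$ and a large constant integer $Q$. Put
$$K=\lceil Q^\kappa\rceil,\qquad b=\lceil K\log_2Q\rceil,\qquad N=\lceil(1+\kappa)k/K\rceil .$$
Lemma 4 provides an inner matrix $\Psi\in\{0,1\}^{b\times Q}$ and a lookup table $\psi$. The table maps each vector in $\{0,1\}^b$ to a list of at most $K^2$ symbols from $[Q]$.

The design has $R$ rounds, all tested in parallel. A round has $N$ *plates* of $b$ pools each, so $m=RNb$. In each round, every sample independently chooses a uniform plate and a uniform symbol $u\in[Q]$. It then joins the pools $\Psi_u$ of that plate.

We take $R=\Theta(\ln n)$. As in the first three designs, each sample is then used $O(\ln n)$ times, and w.h.p. each pool has $O(n/k)$ members.

### B. Decoding Algorithm

The two-level design is decoded in two passes. The second pass uses a constant integer $h$.

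**Algorithm 1: Decoding the two-level design**

1. Apply $\psi$ to the outcomes of every plate.
2. For each sample $j$, let $B_j$ be the number of rounds in which its symbol is on the list of its plate.
3. *First pass.* Set $A=\{j:B_j\ge(1-2\kappa)R\}$.
4. Call a pool a *witness* for sample $i$ if it is positive, contains $i$, and contains no member of $A\setminus\{i\}$.
5. *Second pass.* Let $\hat S$ be the set of all $i\in[n]$ that have witnesses in at least $h$ different rounds.
6. Return $A$ and $\hat S$.

If the number of members of $A$ in each pool is stored, the algorithm takes $O(n\ln n)$ word operations.

### C. Performance Guarantees

**Theorem 1 (Barrier for Random Pooling Designs).** *Fix $\theta,\beta,\omega\in(0,1)$ and $\nu>0$. There is a constant $c>0$ with the following property. Let $\Phi$ be the unconstrained, dilution-constrained or sample-constrained design with load $\nu$ and*
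$$m=\lfloor\beta\, m_{\rm LoSc}\rfloor .$$
*Let $d\ge1$ and $s\ge n$ satisfy $(\ln s)^d\le n^c$. Let $\mathcal F$ be a family of at most $\exp(k^{1-\omega})$ logic decoders of depth at most $d$ and size at most $s$, chosen as an arbitrary function of $\Phi$. Then w.h.p. no $F\in\mathcal F$ satisfies both*
$$|F(y)|\le kn^{c}\qquad\text{and}\qquad |F(y)\cap S|\ge kn^{-c}. \tag{1}$$

The proof is given in Appendix A.

Thus, below $m_{\rm LoSc}$, screening in polynomial size needs depth $\Omega(\ln n/\ln\ln n)$. Screening in constant depth needs size $\exp(n^{\Omega(1)})$.

**Remark 1.** The family $\mathcal F$ lets the theorem cover circuits with up to $k^{1-\omega}$ gates of arbitrary type, since we can try all values of their outputs. It also covers LoSc itself. LoSc ranks its candidates by column weight, and this order is fixed by $\Phi$ if ties are broken by index. Its output therefore equals that of one of $n$ depth-one decoders, one for each cutoff position.

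**Theorem 2 (LoSc Attains the Barrier).** *Fix $\beta>1$, and let $m=\lfloor\beta\, m_{\rm LoSc}\rfloor$ and $\nu=\ln2$. On each of the three random designs, a depth-one decoder of size at most $n$ achieves screening, and so does the Top-2k strategy of LoSc. On the sample-constrained design, the Top-2k list contains all positives w.h.p.*

This direction is essentially the known analysis of COMP and separate decoding [5], [6]. We include the short proof in Appendix B.

**Theorem 3 (Two-Level Pooling Design).** *Fix $\theta\in(0,1)$ and $\epsilon>0$. The parameters of the two-level design and of Algorithm 1 can be chosen to give either of the following guarantees.*

*(a) $m\le(1+\epsilon)m_{\rm cnt}$, and w.h.p. $|A\triangle S|\le kn^{-\Omega(1)}$. The set $A$ is computed by a logic decoder of depth two and polynomial size.*

*(b) $m\le(1+\epsilon)m_{\rm inf}$, and w.h.p. $\hat S=S$. The set $\hat S$ is computed by a logic decoder of depth three and polynomial size. It is also computed by one of depth four and size $O(n^{1+\epsilon})$.*

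The proof is given in Appendix C.

**Remark 2.** These statements are asymptotic. The plate size and the exponents of the polynomial size bounds depend on $\epsilon$, and the values given by our proof are large.

### D. The Conjectures on Tighter Bounds

Two bounds for the Top-k strategy are conjectured in [1]. Both follow from the classical union bound for COMP [3].

A given pool eliminates a given negative sample with probability $\pi$, where
$$\pi=p(1-p)^k\qquad\text{and}\qquad \pi=\frac{P_r}{n}\binom{n-k-1}{P_r-1}\Big/\binom{n-1}{P_r-1}$$
in the unconstrained and dilution-constrained designs, respectively. The pools are independent given $S$, so some negative survives with probability at most $(n-k)(1-\pi)^m$. If none survives, the Top-k list is $S$. Hence $m\ge\ln((n-k)/\epsilon)/(-\ln(1-\pi))$ tests give failure probability at most $\epsilon$, as conjectured.

## IV. Results

Table I lists the sharp thresholds for logic decoders of constant depth and polynomial size, with the load optimized. For every fixed $\epsilon>0$, each task is possible with $1+\epsilon$ times the stated number of tests and impossible with $1-\epsilon$ times that number.

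**Table I. Thresholds of constant-depth logic**

| Task | Pooling design | Threshold | Depth that suffices |
|---|---|---|---|
| Screening | each design of [1] | $m_{\rm LoSc}$ | 1 |
| Screening | best possible | $m_{\rm cnt}$ | 2 |
| Exact identification | sample-constrained | $\max\{m_{\rm LoSc},m_{\rm inf}\}$ | 3 |
| Exact identification | best possible | $m_{\rm inf}$ | 3 |

The first row is Theorems 1 and 2. The second and fourth rows combine Theorem 3 with the converses in Section II. In the third row, the lower bound follows from Theorem 1 and [9]. The upper bound is the guarantee for DD in [5], since DD is the depth-three formula
$$\bigvee_{a\in\Phi_i}\Big(y_a\wedge\bigwedge_{j\ne i:\,a\in\Phi_j}\ \bigvee_{a'\in\Phi_j}\neg y_{a'}\Big).$$

The design therefore has a large effect on the depth needed. Suppose that $m/m_{\rm cnt}$ is a constant strictly between $1$ and $1/\ln2\approx1.44$. Screening in polynomial size then needs depth $\Omega(\ln n/\ln\ln n)$ on the random designs, while depth two suffices on the two-level design.

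## V. Conclusion

We have determined the number of pooled tests that constant-depth logic needs. On its own designs, LoSc is already asymptotically optimal for screening. With two-level pooling, three layers of gates match unrestricted decoding.

Theorem 1 does not exclude general polynomial-time decoders, nor circuits with many majority or parity gates of large fan-in. We also do not know whether polynomial size and depth two suffice for exact identification at $m_{\rm inf}$. These questions and the extension to noisy tests remain for future work.

## Appendix A: Proof of Theorem 1

We compare the true outcomes with a product measure $U$. A successful decoder yields a shallow circuit that accepts the true outcomes far more often than it accepts a sample from $U$. Lemma 1 bounds this circuit from above by a polynomial of low degree. Lemma 3 shows that no nonnegative polynomial of that degree behaves in this way.

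Throughout, $n$ is large, and implied constants may depend on $\theta,\beta,\omega,\nu$.

### 1) A reference matrix

We define a matrix $\Phi'$ with independent columns of a common law $\mu$.

- For the sample-constrained design, let $\Phi'=\Phi$, $W=P_c$ and $\bar\nu=kP_c/m$.
- For the other two designs, fix $\xi\in(0,1)$ with $(1+\xi)\beta<1$. Put $p=\nu/k$, $W=(1+\xi)pm$ and $\bar\nu=-k\ln(1-p)$. Let $\mu$ be the law of a Bernoulli$(p)$ column conditioned to have weight at most $W$.

In both cases $\bar\nu\to\nu$. Let $U_i$ be the product measure on $\{0,1\}^m$ whose coordinates have mean $\rho_i=1-e^{-\bar\nu(1-i/k)}$. Write $U=U_0$, $\rho=\rho_0$, and
$$\mathcal T=\big\{z\in\{0,1\}^m:\ \big||z|-\rho m\big|\le m/\ln n\big\}.$$

For a sufficiently small constant $\gamma\in(0,\theta)$, the following hold.

- **(P1)** Every column of $\Phi'$ has weight at most $W$, and $\rho^{-W}\le(n/k)n^{-2\gamma}$.
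- **(P2)** For $0\le i<k$, the law of the union of $k-i$ independent columns is pointwise at most $\exp(kn^{-\gamma})\,U_i$.
- **(P3)** $\mathbb E_{X\sim\mu}\big[\rho^{-|X|}\mathbf 1\{X\subseteq z\}\big]=O(1)$, uniformly over $z\in\mathcal T$.
- **(P4)** $\Phi$ and $\Phi'$ can be coupled, independently of $S$, so that they differ in at most $n^{1-2\gamma}$ entries in expectation.

For (P1), apply the standard inequality $\ln x\,\ln(1-x)\le\ln^22$ with $x=e^{-\nu}$. It gives $W\ln(1/\rho)\le((1+\xi)\beta+o(1))\ln(n/k)$, where $\xi=0$ for the sample-constrained design.

Consider the sample-constrained design. The union of $k-i$ columns is the set of pools hit by $M_0=(k-i)P_c$ uniform draws. A Poisson$(M_0)$ number of draws gives exactly $U_i$, and this number equals $M_0$ with probability at least $1/(e\sqrt{M_0})$. This proves (P2). The expectation in (P3) is at most $(|z|/(\rho m))^{P_c}=O(1)$, and (P4) is trivial.

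Now consider the other two designs. By Chernoff's bound, a Bernoulli$(p)$ column has weight above $W$ with probability $\zeta\le n^{-\Omega(1)}$. The union of $k-i$ unconditioned columns has law $U_i$, and the conditioning costs a factor of at most $(1-\zeta)^{-k}$. This proves (P2). The expectation in (P3) is at most
$$2(1-p+p/\rho)^{|z|}(1-p)^{m-|z|}\le2\exp\big(p(|z|/\rho-m)\big)=O(1).$$

For (P4), start from a Bernoulli$(p)$ matrix. Resampling its columns of weight above $W$ from $\mu$ gives $\Phi'$. By Cauchy–Schwarz, this changes $O(n\sqrt\zeta\ln n)$ entries in expectation. Adding or deleting uniformly random members in each row of the same Bernoulli matrix gives the dilution-constrained design. This changes at most $m(\sqrt{np}+1)=O(\sqrt{nk}\ln n)$ entries in expectation. Both quantities are $n^{1-\Omega(1)}$.

We now fix the parameters
$$\alpha=\min\{\gamma/3,\theta\omega/2\},\quad r=\lfloor kn^{-\alpha}\rfloor,\quad D=\lfloor kn^{-\alpha/2}\rfloor,\quad t=2\lceil n^{\alpha}\rceil,\quad k_1=\lfloor k/\ln n\rfloor .$$
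They satisfy $r\le k_1$ and
$$tkn^{-\gamma}=o(r),\qquad k^{1-\omega}=o(r),\qquad \frac{D\ln n}{t}=o(r),\qquad D\ln n=o(k_1). \tag{2}$$
Put $\Lambda=(n/k)n^{-\gamma}\ge1$ and $y'=y_{\Phi'}(S)$.

### 2) From circuits to polynomials

We use the following result [15, Corollary 14]. There is an absolute constant $C_0\ge1$ with this property, for large $s$. Take a single-output circuit of depth $d$ with at most $s$ gates and at most $s$ inputs. Its acceptance probability under any $(\log_2 s)^{C_0d}\log_2(1/\eta)$-wise uniform distribution is within $\eta$ of that under the uniform distribution.

Set $c=\alpha/(20C_0)$.

**Lemma 1.** *Let $s,d$ be as in Theorem 1, and let $g:\{0,1\}^m\to\{0,1\}$ have a circuit of depth $d+1$ and size $2s+1$. Then there is a polynomial $q$ of degree at most $D$ such that $q\ge g$ on $\{0,1\}^m$ and*
$$\mathbb E_Uq\le4\,\mathbb E_Ug+2n^{-r}.$$

*Proof.* Round $\rho$ to $\lceil2\log_2m\rceil$ binary digits, and let $\tilde U$ be the resulting product measure. Then $U/2\le\tilde U\le2U$ pointwise. Generate each coordinate of $\tilde U$ from its own block of $\lceil2\log_2m\rceil$ uniform bits. The coordinate and its negation have depth-two circuits of size $O(m^2)$. As a function of the uniform bits, $g$ therefore has depth at most $d+3$ and size at most $s^4$.

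Apply the cited result with $\eta=n^{-r}$. The required order of independence is at most
$$(\ln s)^{8C_0d}\,r\log_2n\le n^{0.4\alpha}\,r\log_2n\le D.$$
By linear programming duality, as in [19], the maximum of $\mathbb Eg$ over $D$-wise uniform distributions equals the least uniform mean of a polynomial $q_0\ge g$ of degree at most $D$. So some such $q_0$ has mean at most $\mathbb E_{\tilde U}g+n^{-r}$.

Let $q$ be the conditional expectation of $q_0$ given the $m$ biased bits. Then $q\ge g$. Since the blocks are independent, $q$ has degree at most $D$. As $q$ and $g$ are nonnegative, the comparison of $U$ and $\tilde U$ gives the claim. ∎

### 3) Domination of nonnegative polynomials

**Lemma 2.** *There is a constant $C$ such that the variables*
$$\lambda_j(z)=C\rho^{-|\Phi'_j|}\,\mathbf 1\{\Phi'_j\subseteq z\}$$
*have the following property. For every fixed $k$-set $S_0$, every $I\subseteq S_0$ with $|I|\le2k_1$, and every $z\in\mathcal T$,*
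$$\frac{\mathbb P\big(y_{\Phi'}(S_0)=z\mid\Phi'_I\big)}{U(z)}\le\exp(kn^{-\gamma})\prod_{j\in I}\lambda_j(z).$$
*Moreover, $\lambda_j(z)\le\Lambda$ and $\mathbb E\lambda_j(z)\le C'$ for a constant $C'\ge1$.*

*Proof.* Let $i=|I|$ and $Y=\bigcup_{j\in I}\Phi'_j$. By (P2), the conditional probability is at most
$$\exp(kn^{-\gamma})\,\mathbf 1\{Y\subseteq z\}\,\rho_i^{-|Y|}\,U_i(z).$$
We have $0\le\rho-\rho_i=O(i/k)=O(1/\ln n)$ and $W=O(\ln n)$. Hence
$$\rho_i^{-|Y|}\le e^{O(i)}\prod_{j\in I}\rho^{-|\Phi'_j|}.$$
The function $x\mapsto|z|\ln x+(m-|z|)\ln(1-x)$ is concave, so
$$\ln\frac{U_i(z)}{U(z)}\le\frac{|z|-\rho m}{\rho(1-\rho)}\,(\rho_i-\rho)=O\Big(\frac m{\ln n}\cdot\frac ik\Big)=O(i).$$
This proves the first claim. The other two follow from (P1) and (P3). ∎

**Lemma 3.** *For every $r$-set $J\subseteq[n]$ there is a function $\Xi_J(\Phi')\ge0$ with*
$$\mathbb E\,\Xi_J\le\Lambda^re^{o(r)},$$
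*uniformly in $J$, such that the following holds. For every value of $\Phi'$ and every polynomial $q$ of degree at most $D$ that is nonnegative on $\{0,1\}^m$,*
$$\mathbb E\big[q(y')\mathbf 1\{y'\in\mathcal T\}\ \big|\ \Phi',\ J\subseteq S\big]\le\Xi_J\,\mathbb E_Uq. \tag{3}$$

*Proof.* Fix the columns indexed by $J$. All bounds below are uniform in these columns. Let $T$ be a uniform $(k-r)$-subset of $[n]\setminus J$, and put
$$f_T(z)=\frac{\mathbf 1\{y_{\Phi'}(J\cup T)=z\}\,\mathbf 1\{z\in\mathcal T\}}{U(z)}.$$
The left side of (3) equals $\mathbb E_U[q\cdot\mathbb E_Tf_T]$.

For fixed $T$ and $z$, take the Hoeffding decomposition [20, Section 8.3] in the independent columns indexed by $T$:
$$f_T=\sum_{I\subseteq T}f_{T,I},\qquad f_{T,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[f_T\mid\Phi'_{I'}]. \tag{4}$$
The component $f_{T,I}$ depends only on the columns in $I$, and it has mean zero in each one of them. Write $\mathbb E_Tf_T=H+G$, where
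$$H=\mathbb E_T\sum_{|I|\le k_1}f_{T,I},\qquad G=\mathbb E_T\sum_{|I|>k_1}f_{T,I}.$$

Let $(\chi_B)_{B\subseteq[m]}$ be the orthonormal product basis of $L^2(U)$. Since $\rho$ is bounded away from $0$ and $1$,
$$M:=\sum_{|B|\le D}\|\chi_B\|_\infty^2\le e^{O(D\ln n)}.$$
Nonnegativity of $q$ gives $|\hat q(B)|\le\|\chi_B\|_\infty\mathbb E_Uq$, and hence $\|q\|_\infty\le M\,\mathbb E_Uq$. It follows that $\|q\|_{t/(t-1)}\le M^{1/t}\,\mathbb E_Uq$, with norms taken under $U$. Apply Hölder's inequality to $\mathbb E_U[qH]$ and Parseval's identity to $\mathbb E_U[qG]$. We obtain (3) with
$$\Xi_J=M^{1/t}\|H\|_t+\sum_{|B|\le D}\|\chi_B\|_\infty|\hat G(B)|. \tag{5}$$
It remains to bound the means of the two terms.

*a) The first term.* Fix $z\in\mathcal T$, since $H$ vanishes elsewhere. With independent copies $T_1,\dots,T_t$ of $T$,
$$\mathbb E_{\Phi'}H(z)^t=\mathbb E_{T_1,\dots,T_t}\sum_{I_1,\dots,I_t}\mathbb E_{\Phi'}\prod_{i=1}^tf_{T_i,I_i}(z),$$
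where $I_i\subseteq T_i$ and $|I_i|\le k_1$.

Let $v_j$ be the number of sets $T_i$ containing $j$, and put $\Sigma=\sum_j(v_j-1)_+$. A product has mean zero if some $j$ belongs to exactly one $I_i$. We may therefore restrict each $I_i$ to samples with $v_j\ge2$.

Expand the remaining components by (4). The number of resulting terms is at most
$$\prod_{j:\,v_j\ge2}3^{v_j}\le9^\Sigma .$$
Apply Lemma 2 to each set $I'_i\cup J$. The columns in $J$ contribute at most $\Lambda^r$ for each $i$. A sample $j$ with $v_j\ge2$ contributes a factor $\lambda_j^{v}$ with $0\le v\le v_j$, whose mean is at most $C'\Lambda^{v_j-1}$. The columns are independent, so
$$\mathbb E_{\Phi'}H(z)^t\le\big(\exp(kn^{-\gamma})\Lambda^r\big)^t\ \mathbb E\,(9C'\Lambda)^\Sigma .$$

Draw the elements of $T_1,\dots,T_t$ one at a time. Then $\Sigma$ counts the draws that repeat an earlier element. There are at most $tk$ draws, and each is a repeat with conditional probability at most $tk/(n-k)$. Consequently
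$$\mathbb E\,(9C'\Lambda)^\Sigma\le\Big(1+\frac{9C'\Lambda tk}{n-k}\Big)^{tk}\le\exp\big(O(t^2kn^{-\gamma})\big).$$
Since $t$ is even, Jensen's inequality gives $\mathbb E\|H\|_t\le\Lambda^r\exp(O(tkn^{-\gamma}))$. By (2), the first term of (5) has mean at most $\Lambda^re^{o(r)}$.

*b) The second term.* Fix $B$ and put $\phi_T=\mathbb E_U[f_T\chi_B]$. This is the value of $\chi_B\mathbf 1_{\mathcal T}$ at $y_{\Phi'}(J\cup T)$, so $|\phi_T|\le\|\chi_B\|_\infty$. Let $\phi_T^>$ be the sum of its Hoeffding components of order above $k_1$. Then $\hat G(B)=\mathbb E_T\phi_T^>$.

Components with different index sets are orthogonal. Thus $\mathbb E_{\Phi'}[\phi_{T_1}^>\phi_{T_2}^>]$ vanishes unless $|T_1\cap T_2|>k_1$. By Cauchy–Schwarz, it is always at most $\|\chi_B\|_\infty^2$. Moreover,
$$\mathbb P(|T_1\cap T_2|>k_1)\le\binom k{k_1}\Big(\frac k{n-k}\Big)^{k_1}\le\Big(\frac{ek^2}{k_1(n-k)}\Big)^{k_1}\le4^{-k_1}.$$
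Hence $\mathbb E\,\hat G(B)^2\le4^{-k_1}\|\chi_B\|_\infty^2$. The second term of (5) has mean at most $M2^{-k_1}$, which is at most $1$ by (2). ∎

### 4) Completion of the proof

*Proof of Theorem 1.* First consider one decoder $F$ of depth at most $d$ and size at most $s$, chosen as a function of $(\Phi,\Phi')$. Let $\mathcal E$ be the event that $y'\in\mathcal T$ and that (1) holds with $y'$ in place of $y$. We claim that
$$\mathbb P(\mathcal E)\le e^{-r}. \tag{6}$$

Put $L=kn^c$. Let $J$ be a uniform $r$-subset of $S$. Independently, let $J'$ contain each sample independently with probability $r/L\le1/2$. Define
$$g(z)=\mathbf 1\{J\subseteq F(z)\ \text{ and }\ J'\cap F(z)=\emptyset\}.$$
By De Morgan's laws, $g$ has depth at most $d+1$ and size at most $2s+1$. Since $c<\alpha$, we have $r\le kn^{-c}/2$. Averaging over $J$ and $J'$ on the event $\mathcal E$ gives
$$\mathbb E\big[g(y')\mathbf 1\{y'\in\mathcal T\}\big]\ge\mathbb P(\mathcal E)\Big(\frac{n^{-c}}2\Big)^r\Big(1-\frac rL\Big)^L\ge\mathbb P(\mathcal E)\,8^{-r}n^{-cr}. \tag{7}$$

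On the other hand, $J$ is a uniform $r$-subset of $[n]$, independent of $(\Phi,\Phi',J')$. For fixed $F$ and $z$, with $\ell=|F(z)|$,
$$\mathbb E_{J,J'}\,g(z)\le\Big(\frac\ell n\,e^{-\ell/L}\Big)^r\le\Big(\frac Ln\Big)^r .$$
The polynomial $q$ that Lemma 1 assigns to $g$ therefore satisfies $\mathbb E[\mathbb E_Uq]\le6(L/n)^r$.

Given $(\Phi,\Phi',J,J')$, the set $S$ is uniform among the $k$-sets containing $J$. So Lemma 3 applies to $q$, even though $q$ depends on the matrices. By Markov's inequality, $\Xi_J\le\Lambda^rn^{\gamma r/2}$ except with probability $e^{o(r)}n^{-\gamma r/2}$. Use $g\le q$ when this bound holds and $g\le1$ otherwise. Then
$$\mathbb E\big[g(y')\mathbf 1\{y'\in\mathcal T\}\big]\le e^{o(r)}n^{-\gamma r/2}+6\,n^{\gamma r/2}\Big(\frac{\Lambda L}{n}\Big)^r\le e^{o(r)}n^{(c-\gamma/2)r}.$$
Together with (7), this gives $\mathbb P(\mathcal E)\le e^{O(r)}n^{(2c-\gamma/2)r}$. Since $c\le\gamma/60$, the claim (6) follows.

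It remains to pass from $y'$ to $y$. By (P2) and Hoeffding's inequality,
$$\mathbb P(y'\notin\mathcal T)\le2\exp\big(kn^{-\gamma}-2m/\ln^2n\big)=o(1).$$
A pool has different outcomes under $\Phi$ and $\Phi'$ only if one of its altered entries belongs to a positive sample. By (P4) and Markov's inequality, w.h.p. $|y\triangle y'|\le kn^{-\gamma}$.

For each $F\in\mathcal F$ and each set $Z$ of at most $kn^{-\gamma}$ pools, the map $z\mapsto F(z\triangle Z)$ is a decoder of the same size and depth. By (2), there are at most $e^{o(r)}$ such decoders. A union bound over them in (6) completes the proof. ∎

## Appendix B: Proof of Theorem 2

*Proof.* Put $\Delta=m\ln2/k=(\beta+o(1))\log_2(n/k)$, and fix $\xi>0$ with $(1-\xi)\beta>1$. Call $j$ *heavy* if $|\Phi_j|\ge(1-\xi)\Delta$. Let $F(y)$ be the set of heavy samples with $\Phi_j\subseteq y$. Each output of $F$ is a constant or one AND gate.

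In all three designs, a given sample is heavy with probability $1-o(1)$. Hence w.h.p. $F(y)$ contains all but $o(k)$ positives.

Let $j$ be negative. In the first two designs, given $S$ and $\Phi_j$, the pools containing $j$ are positive independently with probability $1/2+o(1)$. Thus
$$\mathbb P(j\in F(y))\le(1/2+o(1))^{(1-\xi)\Delta}=o(k/n).$$
In the third design, the bounded differences inequality gives $|y|=(1/2+o(1))m$ w.h.p. Given such $y$, we have $\mathbb P(\Phi_j\subseteq y)=(1/2+o(1))^{P_c}=o(k/n)$. In each case, Markov's inequality gives $|F(y)|\le k+o(k)$ w.h.p.

LoSc ranks the members of $F(y)$ above all other candidates, so its Top-2k list contains $F(y)$. In the third design there are w.h.p. only $k+o(k)$ candidates in total, so the list contains $S$. ∎

## Appendix C: Proof of Theorem 3

We use the following case of [8, Theorem 1.1(i) and Section 3]. Fix $0<\kappa\le0.4$ and $\epsilon'>0$. Let $K\sim Q^\kappa$ and $b\ge(1+\epsilon')K\log_2(Q/K)$, with $b=O(K\ln Q)$. Form $Q$ independent columns, each by $w=\lceil(b/K)\ln2\rceil$ uniform draws from $[b]$ with replacement. Then, as $Q\to\infty$, a uniformly random $K$-subset of $[Q]$ can be recovered from the matrix and the outcomes with probability $1-o(1)$.

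**Lemma 4 (Inner Design).** *Fix $0<\kappa\le1/100$, and let $Q$ be sufficiently large. Put $K=\lceil Q^\kappa\rceil$ and $b=\lceil K\log_2Q\rceil$. There are a matrix $\Psi\in\{0,1\}^{b\times Q}$ and a table $\psi$, with lists of size at most $K^2$, such that the following holds. For every $1\le x\le K$ and independent uniform $u_1,\dots,u_x\in[Q]$,*
$$\mathbb P\big(u_1\notin\psi(\Psi_{u_1}\cup\dots\cup\Psi_{u_x})\big)\le\kappa/2, \tag{8}$$
$$\mathbb P\big(\Psi_{u_1}\subseteq\Psi_{u_2}\cup\dots\cup\Psi_{u_x}\big)\le Q^{-(1-\kappa)\ln2}. \tag{9}$$

*Proof.* Draw $\Psi$ as in the cited result, which applies with $\epsilon'=\kappa$. Let $\psi_0$ be its decoder, which we may take to output at most $K$ symbols.

First let $x=K$. The symbols are distinct except with probability $K^2/Q=o(Q^{-\ln2})$. So, on average over $\Psi$, the probability in (8) with $\psi_0$ in place of $\psi$ is $o(1)$.

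Given distinct symbols, the last $K-1$ columns cover a fraction $1/2+o(1)$ of $[b]$ in expectation. By the bounded differences inequality, this fraction exceeds $2^{-(1-\kappa/2)}$ with probability $e^{-\Omega(b)}$. The column $\Psi_{u_1}$ consists of $w\ge\ln Q$ further independent draws. Hence the probability in (9) is $O(Q^{-(1-\kappa/2)\ln2})$ on average. By Markov's inequality, some fixed $\Psi$ satisfies both bounds for $x=K$.

For smaller $x$, the bound (9) follows by monotonicity. For (8), averaging shows that we can fix values of $u_{x+1},\dots,u_K$ so that $\psi_0$ misses $u_1$ with probability at most $\kappa/2$. Let $Z_x$ be the union of their columns, with $Z_K=\emptyset$. Then $\psi(z)=\bigcup_{x=1}^K\psi_0(z\cup Z_x)$ has the required properties. ∎

*Proof of Theorem 3.* Take $\kappa=\min\{\epsilon/12,1/100\}$ and a large constant $Q$, in particular with $Q^\kappa\ge8$. Set
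$$R=\Big\lceil\frac{(1+10\kappa)\tau}{\ln Q}\Big\rceil,\qquad\tau=\begin{cases}\ln(n/k)&\text{for (a)},\\ \max\{\ln(n/k),\ \ln k/\ln2\}&\text{for (b)}.\end{cases}$$
For large $n$ we have $m=RNb\le(1+12\kappa)k\tau/\ln2$, which is the claimed bound in both cases.

Fix $S$. By the *placements* of a sample we mean its plates and symbols in all rounds.

*a) One round.* Let $i\in S$. The number of other positives on its plate is binomial with mean at most $K/(1+\kappa)$. It is at least $K$ with probability $e^{-\Omega(K)}$, which is at most $\min\{\kappa/2,1/Q\}$ for large $Q$.

By (8), the symbol of $i$ is missing from the list with probability at most $\kappa$. Call $i$ *masked* in a round if each of its pools in that round contains another positive. By (9), this has probability at most $2Q^{-(1-\kappa)\ln2}$. Different rounds are independent.

*b) The first pass.* Let $\delta>0$ be a sufficiently small constant. Hoeffding's inequality gives $\mathbb P(i\notin A)\le e^{-2\kappa^2R}\le n^{-2\delta}$ for $i\in S$.

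Condition on the placements of the positives. They determine all lists and the set $S\setminus A$. A negative sample $j$ then scores independently in each round, with probability at most $K^2/Q\le4Q^{-(1-2\kappa)}$. Therefore
$$\begin{aligned}\mathbb P\big(B_j\ge(1-2\kappa)R-1\big)&\le2^R\big(4Q^{-(1-2\kappa)}\big)^{(1-2\kappa)R-1}\\&\le Q^{1-(1-5\kappa)R}\le Q\Big(\frac kn\Big)^{1+4\kappa}\le\frac kn\,n^{-2\delta}.\end{aligned} \tag{10}$$
By Markov's inequality, w.h.p. both $|S\setminus A|$ and $|A\setminus S|$ are at most $kn^{-\delta}$. This proves the accuracy claim in (a).

For (b), set $h=\lceil2/\delta\rceil$ and $\ell=\lceil3/\theta\rceil$.

*c) No negative is accepted.* A witness for a negative sample $j$ contains a positive outside $A$. So, in that round, $j$ shares a plate with a member of $S\setminus A$.

Condition on placements of the positives for which $|S\setminus A|\le kn^{-\delta}$. Such sharing then occurs independently across rounds, with probability at most $kn^{-\delta}/N\le Kn^{-\delta}$. Hence
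$$\mathbb P(j\in\hat S)\le(RKn^{-\delta})^h=o(1/n).$$
A union bound gives $\hat S\subseteq S$ w.h.p.

*d) Every positive is accepted.* Call a negative sample a *rival* of $i\in S$ if it belongs to $A$ and shares a plate with $i$ in some round. Given the placements of the positives, the negatives are rivals of $i$ independently of one another.

Sum over the shared round, and apply (10) to the score in the other rounds. This shows that each negative is a rival with probability at most $(R/N)(k/n)n^{-2\delta}$. So $i$ has at least $h$ rivals with probability at most $(RKn^{-2\delta})^h=o(1/n)$.

The probability that some two samples share a plate in at least $\ell$ rounds is at most $n^2(R/N)^\ell=o(1)$. Thus w.h.p. every positive shares a plate with a rival in at most $h\ell$ rounds.

The probability that $i$ is unmasked in fewer than $h(\ell+1)$ rounds is at most
$$2^R\big(2Q^{-(1-\kappa)\ln2}\big)^{R-h(\ell+1)}=O\big(Q^{-(1-2\kappa)R\ln2}\big)=O\big(k^{-(1-2\kappa)(1+10\kappa)}\big)=o(1/k).$$
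Hence w.h.p. every positive has at least $h$ rounds in which it is unmasked and has no rival on its plate. Each such round contains a witness. So $S\subseteq\hat S$ w.h.p.

*e) The circuits.* Whether $j\in A$ depends only on the $Rb=O(\ln n)$ outcomes of its plates. This statement and its negation can therefore each be written as an AND of at most $2^{Rb}=n^{O(1)}$ OR gates of literals. This gives the depth-two decoder in (a).

The second pass is the formula
$$[i\in\hat S]=\bigvee_{a_1,\dots,a_h}\ \bigwedge_{v=1}^h\Big(y_{a_v}\wedge\bigwedge_{j\ne i:\,a_v\in\Phi_j}[j\notin A]\Big), \tag{11}$$
where $a_1,\dots,a_h$ range over pools of $i$ in distinct rounds. There are at most $(Rb)^h$ choices. Substitute the AND of ORs for $[j\notin A]$ and merge adjacent AND gates. The result has depth three and polynomial size.

For the smaller circuit, use a bottom layer with one AND gate for each possible outcome vector of each plate. There are $RN2^b=O(m)$ such gates. Now $j\notin A$ exactly when every set of $\lceil(1-2\kappa)R\rceil$ rounds includes a round in which the symbol of $j$ is not listed. For one set of rounds, this condition is a single OR of bottom gates. So $[j\notin A]$ is an AND of at most $2^R$ such ORs.

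Substituting into (11) gives depth four and size
$$O\big(m+n2^R+n(Rb)^h\big).$$
Since $R\le2\ln n/\ln Q+1$, this is $O(n^{1+\epsilon})$ when $Q$ is large enough. ∎
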